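# The limits of cost-independent reweighting in message passing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Message passing algorithms for MAP inference such as TRW-S and SRMP differ from min-sum diffusion in their weights and in the order of their updates. We ask how much this freedom can gain in the worst case on binary submodular energies. On a grid with $N$ nodes and unit couplings, uniform weights bring the lower bound within $4N/\sqrt t$ of the optimum after $t$ iterations. We prove a matching bound $\Omega(N/\sqrt t)$, for $t$ up to order $N^2$. It holds for every periodic schedule that satisfies the hypotheses of Kolmogorov's convergence theorem, visits each node a bounded number of times per iteration, and does not depend on the unary costs. On specially constructed bounded-degree graphs, for energies whose optimal messages are bounded by 1, we prove the same tight bound for every cost-independent sequence of $t$ passes. This includes time-varying weights and anisotropic MPLP. Finally, we give an $n\times n$ patch model on which the default weights of SRMP need $2^{n-4}$ iterations and uniform weights need $O(n^2)$.

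## 1 Introduction

This paper concerns the speed of message passing algorithms for minimizing a sum of functions of discrete variables. These algorithms maximize a lower bound on the energy by block-coordinate ascent. Examples are min-sum diffusion [3], Convex Max-Product (CMP) [4], MPLP [5] and TRW-S [2].

Kolmogorov [1] described all of them by two weighted updates: *Anisotropic Min-Sum Diffusion* (AMSD) and *Anisotropic MPLP* (AMPLP). AMSD with uniform weights is CMP. With weights that follow the direction of a sweep it gives TRW-S and its higher-order extension, *Sequential Reweighted Message Passing* (SRMP), which are often much faster. He proposed to look for further gains in weights that reflect edge strengths, and conjectured that order-dependent weights would also speed up MPLP.

We show how far such choices can go on binary submodular energies. The *gap* is the difference between the minimum energy and the current bound. The benchmark is CMP, whose gap after $t$ passes is $O(N/\sqrt t)$ when degrees and optimal messages are bounded (Proposition 1).

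- **Periodic schedules (section 3).** Take the grid with unit couplings and any periodic AMSD schedule covered by the convergence theorem of [1], with boundedly many visits per node. For each $t$ up to order $N^2$, some choice of unary costs leaves a gap of $\Omega(N/\sqrt t)$.
- **Arbitrary schedules (section 4).** For each $t$ there is a 4-regular graph on which the same bound holds for all cost-independent sequences of $t$ passes of AMSD and AMPLP. At the price of a factor $\log t$, the graph can have size polynomial in $t$ and maximum degree 8.
- **Default weights (section 5).** On the factor graph of $2\times2$ image patches in row-major order, SRMP can be exponentially slower than CMP.

In the first two settings uniform weights are therefore optimal in the worst case, up to a constant factor. Locality is not the cause, since a local primal-dual method has gap $O(N/t)$ on the same energies (Remark 1).

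**Related work.** Kolmogorov and Wainwright [6] showed that weak tree agreement gives the optimal bound on binary submodular pairwise energies. Tarlow et al. [7] noted the absence of running-time guarantees even in this case. Voráček and Werner [8] proved that the iterates of diffusion converge, and that the message changes fall below $\varepsilon$ within $O(1/\varepsilon)$ iterations. Tourani et al. [9] compared blocks and update rules experimentally. We know of no earlier bound on the rate that applies to all weights and orders.

The closest lower bounds concern other algorithms. Nishihara, Jegelka and Jordan [10] proved a quadratic lower bound for one fixed method, the alternating projections of [11], on the cut function of a cycle. Our Proposition 1 uses firm non-expansiveness, as their upper bound does. Quadratic bounds are also known for symmetric Markov chains on a path [12] and for smooth memoryless averaging on a path [13]. They do not carry over directly: TRW-S solves a chain in one sweep, and non-reversible chains with extra states can beat diffusion [14].

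Our proofs borrow three further ideas. Lemma 5 adapts the cutset argument of Nash-Williams [15] to non-reversible monotone chains. Section 4 uses homology covers, known from metric embeddings [16], and an exploration argument of the kind used for routing in faulty networks [17].

## 2 Background and notation

Let $G=(V,E)$ be a graph with $N$ nodes. An *Ising energy* is a function
$$f(x)=\sum_{u\in V}h_ux_u+\sum_{uv\in E}c_{uv}|x_u-x_v|,\qquad x\in\{0,1\}^V,$$
with *couplings* $c_{uv}\ge0$. As in [1], the factors are the nodes and the edges, and $J$ is the set of pairs (edge, endpoint).

**Reparameterizations.** Additive constants affect neither the updates nor the bound, so we normalize every factor to vanish at $x=0$. A reparameterization then consists of one number $a_{uv}$ for each pair $(uv,u)\in J$:
$$\theta_{uv}=c_{uv}|x_u-x_v|+a_{uv}x_u+a_{vu}x_v,\qquad \theta_u=b_ux_u,\qquad b_u=h_u-\sum_va_{uv}.$$
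The lower bound $\Phi$ is the sum of the minima of all factors, and the gap is $\min f-\Phi$. Algorithms start from $a=0$.

Let $\mu_{uv}$ be the point of $[-c_{uv},c_{uv}]$ nearest to $a_{uv}$. The min-marginal $\min_{x_v}\theta_{uv}$, as a function of $x_u$, has slope $a_{uv}+\mu_{vu}$.

By the max-flow min-cut theorem there is a vector $F$ with $F_{uv}=-F_{vu}$ and $|F_{uv}|\le c_{uv}$ such that $a=F$ has gap zero. We call it an *optimal flow*. The energy is *1-bounded* if it has an optimal flow with all $|F_{uv}|\le1$. This holds whenever all couplings are at most 1.

**AMSD.** This update selects a node $u$, a set $I'$ of its neighbours, and weights $\omega_{uv}\ge0$ for $v\in I'$ with sum at most 1. It collects $y=b_u+\sum_{v\in I'}(a_{uv}+\mu_{vu})$ at the node, and then gives the share $\omega_{uv}y$ to each selected edge. It is *full* if $I'$ contains all neighbours. A full update reads
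$$y=h_u+\sum_v\mu_{vu},\qquad a_{uv}:=\omega_{uv}\,y-\mu_{vu}.\tag{1}$$

**AMPLP.** This update selects an edge $uv$, a set $O'$ of its endpoints, and weights $\rho_u\ge0$ for $u\in O'$ with sum at most 1. It first moves $b_u$ into $a_{uv}$ for each $u\in O'$. It then moves $\rho_u(a_{uv}+\mu_{vu})$ from $a_{uv}$ to $b_u$, simultaneously for all $u\in O'$.

Neither update decreases $\Phi$ [1, Propositions 1 and 2]. A *pass* is a sequence of updates in which each pair of $J$ is selected at most once. CMP repeats one pass of full updates of all nodes, with $\omega_{uv}=1/(\deg u+1)$. An iteration of SRMP consists of a forward and a backward pass of full updates. (The implementation in [1] skips some collections in its first pass. In our instances the skipped min-marginals are zero.)

The following benchmark is proved in Appendix A.

**Proposition 1.** *Let $F$ be an optimal flow. For any order of the nodes, the gap after $t$ passes of CMP is at most*
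$$\Big(\frac{N+3|E|}{t}\sum_{uv\in E}F_{uv}^2\Big)^{1/2}.$$
*For a 1-bounded energy this is at most $4N/\sqrt t$ if degrees are at most 4, and at most $8N/\sqrt t$ if degrees are at most 8.*

**Remark 1.** Let $\mathcal L(x,g)=\sum_u(h_u-\sum_vg_{uv})x_u$, where $x\in[0,1]^V$ and $g$ is antisymmetric with $|g_{uv}|\le c_{uv}$. For bounded degrees, the averaged iterates of the primal-dual method, started at zero, satisfy $\mathcal L(\bar x,g)-\mathcal L(x,\bar g)=O((\|x\|^2+\|g\|^2)/t)$ [18, Theorem 1]. Taking $g=F$ shows that $a=\bar g$ has gap $O(N/t)$ on 1-bounded energies.

**Remark 2.** A lower bound must restrict what the weights know about the costs. Take an optimal flow minimizing $\sum|F_{uv}|$. It is acyclic, and it has $b_u\ge0$ at every node with outgoing flow, since otherwise that flow could be reduced. Process the nodes in topological order, with $\omega_{uv}=F_{uv}/y$ on outgoing edges and 0 elsewhere. By (1), this single pass produces $a=F$.

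## 3 Periodic schedules on the grid

A *$p$-schedule* repeats a fixed sequence of full AMSD updates, called an iteration, subject to two conditions.

- **S1.** An iteration updates each node at least once and at most $p$ times.
- **S2.** When $v$ is updated, the latest update of each neighbour $u$, if there is one, had $\omega_{uv}>0$.

Apart from the bound $p$, these follow from hypotheses R2 and R3 of the convergence theorem in [1]. CMP is a 1-schedule. SRMP is a 2-schedule for any order and any weights that are positive in the direction of the sweep.

**Theorem 2.** *For every $p$ there is $\varepsilon_p>0$ with the following property. Take any $p$-schedule on the 4-connected $n\times n$ grid, let $N=n^2$, and let $1\le t\le(\varepsilon_pN)^2$. There is an Ising energy with integer unary costs and all couplings equal to 1 whose gap after $t$ iterations is at least $\varepsilon_pN/\sqrt t$.*

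**Remark 3.** The couplings are known in advance, so letting the weights depend on edge strengths does not help. With integer costs, a gap below 1 determines the minimum. For fixed $p$, Theorem 2 and Proposition 1 show that the best $p$-schedule needs $\Theta(N^2)$ iterations to reach such a gap in the worst case.

The rest of this section proves the theorem. Large unary costs will cut paths out of the grid, and along each path the updates will act as a Markov chain. The schedule may make a long path fast in one direction, but not in both. Among three parallel paths, two are slow in the same direction. We join these two.

### 3.1 Messages along a path

Consider a path $v_1,\dots,v_L$ with unit couplings and a sign $s\in\{-1,1\}$. Define
$$z_{2i}=\mu_{v_iv_{i+1}},\quad z_{2i+1}=-\mu_{v_{i+1}v_i}\quad(1\le i<L),\qquad z_0=z_1=z_{2L}=z_{2L+1}=s.$$
Indices $2i-1$ and $2i$ *belong* to $v_i$. The two extreme indices belong to the two ends.

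Call a full update of $v_i$ *balanced* if $h_{v_i}$, plus the sum of $\mu_{wv_i}$ over edges outside the path, equals $s$ for $i=1$, equals $-s$ for $i=L$, and is 0 otherwise. In that case $y=z_{2i-2}-z_{2i+1}$. Let $\omega'$ and $\omega''$ be the weights towards $v_{i-1}$ and $v_{i+1}$, taken as 0 for a missing neighbour. Then (1) gives
$$z_{2i-1}:=(1-\omega')z_{2i-2}+\omega'z_{2i+1},\qquad z_{2i}:=\omega''z_{2i-2}+(1-\omega'')z_{2i+1}.\tag{2}$$
No truncation occurs, because both values are convex combinations of numbers in $[-1,1]$.

Call a row-stochastic matrix *monotone* if it maps non-decreasing vectors to non-decreasing vectors. Since $\omega'\le1-\omega''$, the matrix of (2) is monotone. So is any product of such matrices.

**Lemma 3.** *Take disjoint paths with unit couplings, each with its own sign. Suppose that every $x$ vanishing outside the paths satisfies*
$$f(x)=\sum_{\rm paths}\Big[s(x_{v_1}-x_{v_L})+\sum_{j<L}|x_{v_j}-x_{v_{j+1}}|\Big].\tag{3}$$
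*Select an index $1\le i<L$ on each path. Then $\Phi\le-\sum_{\rm paths}|z_{2i}-s|$.*

*Proof.* Let $x$ vanish outside the paths. On each path let it be the indicator of either $\{v_1,\dots,v_i\}$ or $\{v_{i+1},\dots,v_L\}$. Evaluate every factor at $x$, except that in the factor $v_iv_{i+1}$ we give both endpoints the label $x_{v_{i+1}}$. The total is an upper bound on $\Phi$.

Write $a=a_{v_iv_{i+1}}$. By (3), the path contributes $(1+s)-(1+a)=s-a$ for the first choice and $(1-s)-(1-a)=a-s$ for the second. The smaller value is $-|a-s|\le-|z_{2i}-s|$. ∎

### 3.2 Obstacles and monotone chains

An *obstacle* is a path whose nodes, read in either direction, do not form a subsequence of the iteration. Information cannot cross an obstacle within one iteration.

**Lemma 4.** *There is $\ell=O(p\log 2p)$ such that every $\ell\times\ell$ box of the grid contains an induced path that is an obstacle, joins the two top corners, and has no other node in the first or last column.*

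*Proof.* Put $m=4p+1$ and $r=\lceil\log_24m\rceil$. Number the rows from 0 at the top. Mark $r$ test columns at distance at least $8m$ from each other and from the sides. Draw $\xi_1,\dots,\xi_r$ independently and uniformly from $\{0,\dots,3m-1\}$.

Strand 0 is a left-to-right staircase in the top $3m$ rows. It begins and ends with three nodes in row 0, and meets test column $i$ in row $\xi_i$. It makes at most one vertical step per column, and never makes vertical steps in adjacent columns. Strand $j$, for $j<m$, is strand 0 moved down by $3j$ rows.

Join consecutive strands by vertical segments, alternately on the right and on the left. This gives an induced path, which ends on the right because $m$ is odd. Using one more column on the left and at least three on the right, extend it to the top corners.

The top $6m$ rows of the test columns receive at most $6mpr$ updates per iteration. Cut the iteration into consecutive intervals $0,\dots,m-1$, each containing at most $6pr$ of these updates.

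Fix a strand $j$ and an interval. Let $\lambda_i$ be the probability that the node of test column $i$ in row $\xi_i+3j$ is updated in that interval. Then $\sum_i\lambda_i\le6pr/(3m)\le r/2$. Hence the whole strand is updated in the interval with probability at most $\prod_i\lambda_i\le2^{-r}$.

By a union bound we can choose $\xi$ so that, for every $j$, interval $j$ misses a node of strand $j$ and a node of strand $m-1-j$. Suppose that the path, read in one of its directions, were a subsequence of the iteration. By induction on $j$, the node missed by interval $j$ would be matched after that interval. This is impossible for $j=m-1$. ∎

**Lemma 5.** *Let $Q$ be a monotone matrix on an ordered set that is split into consecutive non-empty intervals $B_1,\dots,B_{2k}$. Suppose that $Q$ moves only within an interval or to an adjacent one. Then at least one of the following holds for all $t$.*

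*(a) From the smallest state, the chain reaches $B_{2k}$ within $t$ steps with probability at most $2t/k^2$.*

*(b) From the largest state, it reaches $B_1$ within $t$ steps with probability at most $2t/k^2$.*

*Proof.* We may assume that $Q$ is irreducible. Otherwise, mix it with the simple random walk held at the two ends, which is monotone. Then let the mixing weight tend to zero along a sequence on which the same alternative holds.

Let $\pi$ be the stationary distribution and $X_0,X_1,\dots$ the stationary chain. By symmetry assume that $A=B_1\cup\dots\cup B_k$ has $\pi(A)\ge1/2$. We prove (a).

Let $g_t(x)$ be the probability of reaching $B_{2k}$ from $x$ within $t$ steps, and let $\psi(x)$ be the probability of reaching it before $A$. Both are non-decreasing. Indeed, $g_t$ arises from the indicator of $B_{2k}$ by repeatedly applying $Q$ and resetting the values on $B_{2k}$ to 1. Resetting also the values on $A$ to 0 gives $\psi$ in the limit.

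Put $\kappa=\mathbb E[\psi(X_1);X_0\in A]$. Fix $k\le j<2k$ and let $U=B_1\cup\dots\cup B_j$. We have $\psi=0$ on $A$ and $Q\psi=\psi$ on $U\setminus A$. Together with stationarity this gives
$$\begin{aligned}\kappa&=\mathbb E[\psi(X_1);X_0\in U]-\mathbb E[\psi(X_1);X_1\in U]\\&=\mathbb E[\psi(X_1);X_0\in U,X_1\notin U]-\mathbb E[\psi(X_1);X_0\notin U,X_1\in U].\end{aligned}$$
The last two events have equal probability, which is at most $\pi(B_{j+1})$. Therefore
$$\kappa\le\pi(B_{j+1})\Delta_j,\qquad\Delta_j=\max_{B_{j+1}}\psi-\min_{B_j}\psi.$$
Summing separately over even and odd $j$ gives $\sum_j\Delta_j\le2$. Also $\sum_j\pi(B_{j+1})\le1/2$. The Cauchy–Schwarz inequality now yields $k\sqrt\kappa\le1$.

Split according to the last visit to $A$. The probability that $X_0\in A$ and that $B_{2k}$ is reached within $t$ steps is then at most $t\kappa$. This probability is at least $\pi(A)\min g_t$, so $\min g_t\le2t/k^2$. ∎

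### 3.3 Proof of Theorem 2

Let $k=\lceil\sqrt{8t}\rceil$, and let $q$ be the least odd integer with $q^2\ge2k+2$.

**Three legs.** Arrange $3q$ rows of $q$ abutting $\ell\times\ell$ boxes, with one free grid row between consecutive rows of boxes. Apply Lemma 4 in each box. The obstacles in a row of boxes form one induced path.

Divide the rows into three groups of $q$ consecutive rows. Within each group, join the rows alternately on the right and on the left, using the grid column next to the boxes. We obtain three induced paths, called *legs*, that run from the left side to the right side.

Any two legs can be joined into one induced path on either side, using the column at distance three from the boxes. We call such a path a *maze*. Split each leg into consecutive blocks $B_0,\dots,B_{2k+1}$, each containing an obstacle. We use the same names for the sets of indices belonging to these blocks.

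**Choosing the maze.** For a maze, let $P$ be the product of the maps (2) over one iteration. Information passes from one node to another only if the nodes between them are updated in order. Consequently the rows of $P$ indexed by $\Omega=B_1\cup\dots\cup B_{2k}$ have two properties. Each is supported on its own block and the adjacent ones, and none depends on how the leg is continued.

Thus each leg has a well-defined chain $Q$ on $\Omega$: take a step of $P$ and move to the nearest index of $\Omega$. This chain satisfies the assumptions of Lemma 5, so the leg is slow in at least one direction. Two of the three legs are slow in the same direction, say from left to right. Choose the maze that joins them at their left ends, and select an index $o=2i$ on the joining segment.

The whole arrangement, with a margin, fits in a square of area $O(\ell^2\sqrt t)$. If $\varepsilon_p$ is a sufficiently small multiple of $\ell^{-2}$, the grid contains at least $2\varepsilon_pN/\sqrt t$ disjoint such squares. Choose a maze in each.

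**The energy.** Let $\omega_{\min}$ be the least positive weight of the schedule. Give every node outside the mazes the cost $h_w=\lceil4+2/\omega_{\min}\rceil$. For a maze node $v$, let $h_v$ be minus the number of its neighbours outside the maze. Finally choose a sign $s$ for each maze, add $s$ to $h_{v_1}$, and subtract $s$ from $h_{v_L}$.

Every minimizer vanishes outside the mazes, and (3) holds. Hence $\min f=0$.

An update of an outside node $w$ has $y\ge2/\omega_{\min}$. By (1) it sets $\mu_{wv}=1$ whenever $\omega_{wv}>0$. By S2, a maze node therefore reads $\mu_{wv}=0$ before the first update of $w$, and $\mu_{wv}=1$ ever after. So the mazes evolve independently, and from the second iteration on all their updates are balanced.

**Choosing the signs.** Fix a maze. Let $z^+$ and $z^-$ be its vectors for the two signs, and let $D^j=(z^+-z^-)/2$ after $j$ iterations. Then $D^t=P^{t-1}D^1$ and $D^1\le1$. Moreover, $D^1$ vanishes outside the two end blocks of the maze, because the sign cannot be felt beyond an obstacle after one iteration.

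Consider the leg on which the indices increase away from $o$, and number its blocks in that direction. Let $g_j$ be the hitting probabilities from the proof of Lemma 5. Extend them to the whole maze by taking the value at the nearest index of $\Omega$.

We claim that $Pg_j\le g_{j+1}$. On $\Omega\setminus B_{2k}$ this is an equality. From $B_{2k}$ onwards the right side is 1. Below $\Omega$ it follows from the monotonicity of $P$ and the equality at the smallest index of $\Omega$. Hence
$$(P^{t-1}g_0)(o)\le g_{t-1}(o)\le2t/k^2.$$
The other leg gives functions $g'_j$ with the same bound. Since $D^1\le g_0+g_0'$, we get $D^t(o)\le4t/k^2\le1/2$. Therefore
$$|z_o^+-1|+|z_o^-+1|\ge2-2D^t(o)\ge1.$$
In each maze choose a sign for which $|z_o-s|\ge1/2$. By Lemma 3 the gap is at least $\varepsilon_pN/\sqrt t$. ∎

## 4 Arbitrary schedules

The previous proof used periodicity and full updates. On other graphs neither is needed. We now allow any mixture of AMSD and AMPLP, with orders, subsets and weights that change freely from pass to pass.

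**Theorem 6.** *There is $\varepsilon>0$ such that the following hold for every $t\ge2$.*

*(a) There is a 4-regular graph on which, for every fixed sequence of $t$ passes, some 1-bounded Ising energy ends with gap at least $\varepsilon N/\sqrt t$.*

*(b) There is a graph of maximum degree 8 with $N=t^{O(1)}$ on which the same holds with gap at least $\varepsilon N/(\sqrt t\log t)$.*

**Remark 4.** The graph in (a) has $\exp(t^{O(1)})$ nodes. In both parts the couplings are 0 or $8tN$. We bound the expected gap for one fixed distribution of energies, so the theorem also holds in expectation for randomized cost-independent schedules.

### 4.1 The instances

Let $q$ be the power of two with $200\sqrt t\le q<400\sqrt t$. Put $\zeta=2\pi/q$ and $w=\lceil2^{15}t/\zeta\rceil$. Let $r$ be the least integer with $(5w)^2(3/4)^r\le\zeta/256$, so that $r=O(\log t)$.

By a theorem of Erdős and Sachs [19], there is a 4-regular graph $H$ with girth greater than $2r$ and $2^{O(r)}$ vertices. Orient its edges arbitrarily. We speak of *vertices* of $H$ and *nodes* of $G$.

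Independently, declare each edge $e$ of $H$ *open* with probability $3/4$, and give it a uniform sign $\sigma_e$. The graph $G$ will have *main nodes* above each vertex, and each main node will have a random *height* $\eta\in\mathbb Z_q$. For each edge $e=(u,v)$, disjoint paths called *wires* will match the main nodes above $u$ with those above $v$. Along such a wire the height changes by $\sigma_e$.

**Graph for (a).** The nodes are the pairs $(u,\xi)$ with $\xi\in\mathbb Z_q^{E(H)}$, and all are main. For $e=(u,v)$, join $(u,\xi)$ to $(v,\xi+\mathbf 1_e)$. These edges are the wires. Put $\eta(u,\xi)=\tau+\sum_e\sigma_e\xi_e$, with $\tau$ uniform in $\mathbb Z_q$.

**Graph for (b).** The main nodes are the pairs $(u,i)$ with $i\in\mathbb Z_q$. For $e=(u,v)$ take layers $0,\dots,\log_2q$, each a copy of $\mathbb Z_q$. The first layer consists of the main nodes above $u$, and the last of those above $v$. Join node $i$ of layer $j$ to nodes $i$ and $i+2^j$ of layer $j+1$. The resulting graph has maximum degree 8 and $t^{O(1)}$ nodes, of which at least $N/(2\log_2q)$ are main.

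Draw independent uniform $\tau_u\in\mathbb Z_q$, and put
$$\eta(u,i)=i-\tau_u,\qquad s_e=\tau_v-\tau_u+\sigma_e.$$
The wires of $e$ add $2^j$ after layer $j$ exactly when the $j$-th binary digit of $s_e$ is 1. They lead from $(u,i)$ to $(v,i+s_e)$.

**The energy.** Edges on the wires of open edges get coupling $\Lambda=8tN$, and all others get 0. For a main node $\alpha$ put $\varphi(\alpha)=\cos\zeta\eta(\alpha)$. Send the flow $(\varphi(\alpha)-\varphi(\beta))/\zeta$ along each open wire from $\alpha$ to $\beta$, and call the result $F$. All its entries lie in $[-1,1]$.

Set $h_\alpha=\sum_\beta F_{\alpha\beta}$. Then $|h_\alpha|\le4$, only main nodes have non-zero cost, and $\sum h_\alpha=0$. The reparameterization $a=F$ has $\Phi=0=f(0)$. So the energy is 1-bounded and $\min f=0$.

### 4.2 Reduction to a random walk

Introduce the following *cells*:

- one for each node, with content $b_\alpha$;
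- one for each edge of coupling $\Lambda$, with content $a_{\alpha\beta}+a_{\beta\alpha}$;
- two for each edge of coupling 0, one at each endpoint, with contents $a_{\alpha\beta}$ and $a_{\beta\alpha}$.

While all $|a_{\alpha\beta}|\le\Lambda$, the slope of each min-marginal is the content of the corresponding cell. Each of the two steps of an update then redistributes contents between incident cells by a column-stochastic matrix. This matrix does not depend on $h$.

The $\ell_1$-norm of the contents thus stays at most $4N$, and an update changes $a_{\alpha\beta}$ by at most $8N$. Each $a_{\alpha\beta}$ is changed by at most $t$ updates. By induction, $|a_{\alpha\beta}|\le\Lambda$ throughout.

It follows that $\Phi$ is the sum of the negative contents. The contents sum to zero, so the gap is half their $\ell_1$-norm.

Regard the matrices as transition probabilities of a particle, and let $Y_\alpha$ be the final cell of a particle started at $\alpha$. Extend $\varphi$ to cells as follows. Edges and inner nodes of an open wire take the value at its first endpoint. Other non-main nodes take the value 0. A cell of an edge with coupling 0 takes the value of its node. Since $|\varphi|\le1$,
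$$\mathbb E[\text{gap}]\ge\frac12\sum_{\alpha\text{ main}}\mathbb E[h_\alpha\varphi(Y_\alpha)].\tag{4}$$

Fix a main node $\alpha$ above a vertex $u$. The particle *visits* a vertex when it enters a main node above it, even if this happens between the two steps of an update. It visits $u$ at the start.

At the first visit to a vertex, reveal its unrevealed edges one at a time: whether each is open and, in case (b), the value $s_e$ of each open one. The revealed data determine the particle's transition probabilities.

Let $T$ be the graph formed by $u$ and the revealed open edges. Let $W$ count the visited vertices other than $u$. The exploration *fails*, and is stopped, if $T$ acquires a cycle or if $W=w$ after a round of revealing.

**Lemma 7.** *We have $\mathbb EW\le128t$, and the failure probability $\delta$ is at most $\zeta/128$.*

*Proof.* The visited vertices form a connected subgraph of $T$. So while $T$ is a tree, its unvisited vertices are leaves.

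Call a visited vertex $v\ne u$ a *dead end* if only one of its edges is open. At the first visit to $v$, exactly one of its revealed edges is open. Given the past, $v$ is therefore a dead end with probability at least $4^{-3}$.

Suppose that a dead end is first visited in a pass that has already made a first visit to another vertex. Then the particle ran along the whole wire into the dead end during this pass. To reach another main node it would have to cross the first pair of $J$ on that wire again, in a later update. No pass allows this. Thus only the first and last new vertices of a pass can be dead ends. There are at most $2t$ dead ends, and so $\mathbb EW/64\le2t$.

By Markov's inequality, $W$ reaches $w$ with probability at most $128t/w\le\zeta/256$.

Now suppose that $T$ acquires a cycle. Before that, $T$ grows by adding leaves, so the revealed part of the cycle is always a subpath. The cycle has more than $2r$ edges. At some moment, therefore, its unrevealed part is an open path of exactly $r$ edges, joining the vertex just added to $T$ to an earlier one.

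There are at most $5w$ vertices in $T$. Number them in order of appearance, and fix two numbers. By the girth condition, at most one path of length $r$ joins the two vertices. If it is unrevealed when the later vertex appears, it is open with conditional probability $(3/4)^r$. So a cycle appears with probability at most $(5w)^2(3/4)^r\le\zeta/256$. ∎

### 4.3 Proof of Theorem 6

Condition on the set of open edges and on the record of an exploration that does not fail. The record includes the particle's trajectory and the tree $T$.

Under this conditioning, $\eta(\alpha)$ and the signs $(\sigma_e)_{e\in T}$ are still independent and uniform. In case (a) the record does not depend on $\tau$ or $\sigma$ at all. In case (b) it depends on them only through $(s_e)_{e\in T}$, and for a fixed tree the map
$$\big((\tau_v)_{v\in T},(\sigma_e)_{e\in T}\big)\mapsto\big(\tau_u,(s_e)_{e\in T},(\sigma_e)_{e\in T}\big)$$
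is a bijection.

We have $\varphi(Y_\alpha)=\varphi(\beta)$ for a main node $\beta$ that is joined to $\alpha$ by wires lying above $T$. Let $k$ be the distance in $T$ between the vertices below $\alpha$ and $\beta$. Then $k\le W+1$. Also $\eta(\beta)=\eta(\alpha)+S$, where $S$ is the sum of the $k$ independent signs along the tree path, oriented away from $u$.

Let $d$ be the number of open edges at $u$, and let $\sigma'_e$ be their signs oriented away from $u$. Averaging $h_\alpha\varphi(\beta)$ over $\eta(\alpha)$ gives
$$\frac1{2\zeta}\sum_e\big[\cos\zeta S-\cos\zeta(S-\sigma'_e)\big].$$
Put $\gamma=\cos\zeta$. A sum $S'$ of $j$ independent signs has $\mathbb E\cos\zeta S'=\gamma^j$. If $k\ge1$, then $S-\sigma'_e$ has $k-1$ terms for one edge and $k+1$ terms for the other $d-1$. The conditional expectation is therefore
$$\frac{1-\gamma}{2\zeta}\big[(d-1)\gamma^k-\gamma^{k-1}\big]\ \ge\ \frac{1-\gamma}{2\zeta}\big[d-2-3k(1-\gamma)\big].$$
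If $k=0$ it equals $(1-\gamma)d/(2\zeta)$, and the same lower bound holds.

We now remove the conditioning. We have $\mathbb Ed=3$, $d\le4$ and $\mathbb E(W+1)\le129t$. On failure, $h_\alpha\varphi(Y_\alpha)\ge-4$. The choice of $q$ gives $1-\gamma\ge\zeta^2/4$ and $387t(1-\gamma)\le1/4$. Hence
$$\mathbb E[h_\alpha\varphi(Y_\alpha)]\ \ge\ \frac\zeta8\Big(1-2\delta-\frac14\Big)-4\delta\ \ge\ \frac\zeta{32}.$$
By (4), the expected gap is at least $\zeta/64$ times the number of main nodes. Since $\zeta=\Theta(1/\sqrt t)$, both parts follow. ∎

## 5 The default weights of SRMP

Reweighting can also lose a great deal. Take an $n\times n$ image whose factors are the pixels and all $2\times2$ patches, and let $J$ link each patch to its four pixels. This factor graph appears in experiment (e) of [1].

For a pixel, let $I$ be the set of its patches, and let $I^+$ be the set of those containing a later pixel. In a forward pass, the default rule of [1] gives each patch of $I^+$ the weight $1/\max\{|I^+|,|I\setminus I^+|\}$ and gives the others weight 0. The backward pass is symmetric.

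**Theorem 8.** *For every $n\ge4$ there is a binary submodular energy on this factor graph, with costs in $\{-1,0,1\}$ and initial gap 1, such that:*

*(a) after $t$ iterations of SRMP with default weights and row-major order, the gap is at least $(1-2^{2-n})^{2t}$;*

*(b) after $t$ passes of CMP in any order, the gap is at most $4n/\sqrt t$.*

*In particular, to halve the gap SRMP needs at least $2^{n-4}$ iterations, and CMP needs at most $64n^2$ passes.*

*Proof.* Let $L=2n-2$, and let $v_1,\dots,v_L$ be the pixels
$$(1,1),\dots,(1,n-1),\ (2,n),\dots,(n,n).$$
Each consecutive pair lies in exactly one patch. Give that patch the cost $|x_{v_i}-x_{v_{i+1}}|$. Put $h_{v_1}=1$ and $h_{v_L}=-1$, and let all other costs be zero. Then $\min f=0$.

Messages to pixels outside the path stay zero. Every patch containing some $v_i$ carries one of the path edges at $v_i$. Both algorithms therefore reduce to full updates on this path, and these are balanced with $s=1$. CMP reduces to CMP on the path, so (b) follows from Proposition 1.

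The default weights $(\omega',\omega'')$ are as follows.

| nodes | forward | backward |
|---|---|---|
| $v_1$ | $(0,1)$ | $(0,0)$ |
| $v_2,\dots,v_{n-1}$ | $(\frac12,\frac12)$ | $(1,0)$ |
| $v_n,\dots,v_{L-1}$ | $(0,1)$ | $(\frac12,\frac12)$ |
| $v_L$ | $(0,0)$ | $(1,0)$ |

Suppose that an iteration starts with $z_3=z_5=\dots=z_{2n-1}=\alpha$. Initially this holds with $\alpha=0$.

By (2), the forward pass sets $z_2=1$ and then halves $z_{2i}-\alpha$ at each of $n-2$ nodes. This gives $z_{2n-2}=\beta$, where $\beta=\alpha+2^{2-n}(1-\alpha)$. The value $\beta$ is then copied to $z_{2n},z_{2n+2},\dots,z_{2L-2}$.

The backward pass sets $z_{2L-1}=1$ and halves $z_{2i-1}-\beta$ at each of $n-2$ nodes. This gives $z_{2n-1}=\alpha'$, where $\alpha'=\beta+2^{2-n}(1-\beta)$. The value $\alpha'$ is then copied to $z_{2n-2},z_{2n-3},\dots,z_3$.

Thus $1-\alpha'=(1-2^{2-n})^2(1-\alpha)$. Lemma 3 with $i=n-1$ proves (a). ∎

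**Remark 5.** Remark 2 of [1] reports that on pairwise models the weights $1/|I^+|$ performed slightly worse than those of TRW-S. These weights can also be exponentially slow. On the 4-connected grid in row-major order, put unit couplings on the top row and the right column and zero couplings elsewhere, with costs $1$ and $-1$ at the two ends. The calculation above applies with $n-1$ halvings in each pass, and gives a gap of at least $(1-2^{1-n})^{2t}$.

## 6 Conclusions

We determined the best worst-case rate of reweighted message passing in two settings: $p$-schedules on the grid with unit couplings, and all cost-independent schedules on 1-bounded Ising energies of bounded degree. In both the gap per node is of order $1/\sqrt t$, and uniform weights attain it. These are worst-case statements, and they are compatible with the speed of TRW-S and SRMP on typical data.

We do not know whether aperiodic schedules or AMPLP can beat this rate on the planar grid, or whether the logarithm in Theorem 6(b) is needed. On general graphs, a better rate requires either schedules that depend on the costs or operations beyond AMSD and AMPLP.

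## A Proof of Proposition 1

Run CMP twice, from $a=0$ and from $a=F$. The second run has gap zero at all times, since $\Phi$ never decreases. We write $\Delta$ for the difference of a quantity between the two runs.

In either run define $g_{uv}=-g_{vu}=\mu_{uv}$, where $u$ is the endpoint updated most recently. Before either endpoint is updated, put $g_{uv}=a_{uv}$. The two endpoints of an edge are updated alternately. With $\lambda_u=1/(\deg u+1)$, update (1) therefore becomes
$$y_u=h_u-\sum_vg_{uv},\qquad a_{uv}:=g_{uv}+\lambda_uy_u,\qquad g_{uv}:=\mu_{uv}.$$

Adding $\lambda_uy_u$ lowers $\|\Delta g\|^2$ by
$$\lambda_u(2-\lambda_u\deg u)(\Delta y_u)^2\ge\lambda_u(\Delta y_u)^2.$$
Put $o_{uv}=a_{uv}-\mu_{uv}$. Both $\mu_{uv}$ and $o_{uv}$ are non-decreasing functions of $a_{uv}$, so $(\Delta a_{uv})^2\ge(\Delta\mu_{uv})^2+(\Delta o_{uv})^2$. Hence a pass lowers $\|\Delta g\|^2$ by at least
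$$R=\sum_u\lambda_u(\Delta y_u)^2+\sum_{u\prec v}(\Delta o_{uv})^2,$$
where the second sum is over edges and $\prec$ is the processing order.

Consider an edge with $u\prec v$ at the end of the pass. Its min-marginal at $v$ has slope $\lambda_vy_v$. Its value at $x_v=0$ is $\min\{0,c_{uv}+a_{uv}\}=\min\{0,o_{uv}\}$. Also $b_u=\lambda_uy_u$. Thus
$$\Phi=\sum_uw_u\min\{0,y_u\}+\sum_{u\prec v}\min\{0,o_{uv}\},$$
where the coefficients $w_u\in[0,1]$ are the same in both runs.

The gap of the first run is therefore at most $\sum_u|\Delta y_u|+\sum_{u\prec v}|\Delta o_{uv}|$. By the Cauchy–Schwarz inequality its square is at most $(N+3|E|)R$. The values of $R$ over all passes sum to at most $\sum_{uv\in E}F_{uv}^2$, and the gap does not increase. The claim follows. ∎
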